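\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bS}{\mathbb S}
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for ADMM under the PARAFAC2 Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irregular tensor decompositions are often fitted by the alternating direction method of multipliers (ADMM) under the nonconvex PARAFAC2 constraint. The main theorem of Chen, Zhao, Reisi Gahrooei and Yue states that, for large penalties, the iterates of this block have a limit point and every limit point is stationary for the augmented Lagrangian. We give a short proof from first principles. Since the objective is quadratic, the Lagrangian along the iterates is the objective at the feasible iterate plus a squared norm of the residual. Its decrease follows from one subtraction. An averaging argument then bounds the iterates without assuming coercivity, and any penalties above the Lipschitz constants suffice. The result concerns the two-block iteration for which those authors formulate their analysis. We also show that it is false for the variant with a second auxiliary copy that appears in their pseudocode.
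\end{abstract}

\section{Introduction}

PARAFAC2 factorizes a collection of matrices with different numbers of rows, such as the visit records of different patients. It requires the row factors of all slices to share one Gram matrix \cite{Kiers}. Roald et al.\ \cite{Roald} handle this nonconvex constraint by ADMM within an alternating scheme. Chen et al.\ \cite{Chen} add a temporal causal penalty in their \texttt{CaRTeD} framework. Their main theoretical result \cite[Theorem~2]{Chen} is that, for sufficiently large penalties, the ADMM iterates for the constrained factor have a limit point, and all limit points are stationary.

\paragraph{Research Gaps and Our Contributions}
The proof in \cite{Chen} passes through six lemmas and an auxiliary convergence theorem. Its boundedness step appeals to coercivity, which can fail for degenerate factors. That step also infers summability of the step lengths from an estimate on their squares. General theorems on nonconvex ADMM give stationarity, but they too obtain limit points from coercivity. This paper makes three contributions.
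\begin{itemize}
\item \textbf{We obtain descent and the lower bound from a single formula.} The proof needs no estimate of the dual ascent, no strong-convexity inequality, no envelope function and no subgradient bound.
\item We prove that limit points exist for all factors allowed by the model, including singular ones.
\item We delimit the statement by two examples. It fails for the two-copy splitting, and it can fail when the causal matrices lie outside the model.
\end{itemize}

\paragraph{Literature Review:}
The standard analysis of nonconvex ADMM splits the change of the augmented Lagrangian into three terms and absorbs the dual ascent into the primal descent. It then proves a lower bound and passes to the limit in a subgradient inclusion. This route was developed by Li and Pong \cite{LP}, Hong et al.\ \cite{Hong} and Wang et al.\ \cite{Wang}, and it is followed in \cite{Chen}. We share its starting point, that the multiplier is a negative gradient, an observation that goes back at least to Ames and Hong \cite{Ames}.

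The closest work uses the Douglas--Rachford envelope. Patrinos et al.\ \cite{PSB} introduced it for convex problems, with special attention to quadratic objectives, and observed that the nonsmooth update is a forward--backward step. Themelis and Patrinos \cite{TP} gave the most streamlined nonconvex analysis we know. They establish properties of the envelope, prove its decrease using lower bounds for smooth functions, and transfer the result to ADMM through an equivalence of algorithms. Our merit function is their forward--backward model, and our penalty threshold is theirs; neither is new. The simplification is to write that model exactly as objective plus squared residual, and to notice that the residuals before and after the linear solve are polynomials in the Hessian applied to the same vector. Table~\ref{tab} compares the arguments. The general theorems also cover nonquadratic objectives, which do not arise here.

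\begin{table}[h]
\centering
\caption{Arguments applicable to the PARAFAC2 block, where $L$ is the Lipschitz constant of the gradient.}
\label{tab}
\begin{tabular}{llll}
\toprule
 & Penalty & Source of descent & Limit points from\\
\midrule
\cite{Chen,Wang} & large & three-term estimate & coercivity\\
\cite{LP} & $>\sqrt2L$ & three-term estimate & coercivity\\
\cite{TP} & $>L$ & envelope and equivalence of algorithms & bounded level sets\\
This paper & $>L$ & one difference of squares & the model itself\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

In this section, we recall the feasible set, the objective and the notion of stationarity from \cite[Section~4.2]{Chen}.

\subsection{The PARAFAC2 Constraint}
Let $U=(U_1,\dots,U_K)$ with $U_k\in\R^{I_k\times R}$ and $I_k\ge R$. The feasible set is
\[
\bS=\{(Q_1H,\dots,Q_KH): Q_k\in\R^{I_k\times R},\ Q_k^\top Q_k=I,\ H\in\R^{R\times R}\}.
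\]
It is closed: the $Q_k$ range over compact sets, and $\|H\|_F=\|Q_1H\|_F$ stays bounded along a convergent sequence. In particular, nearest points in $\bS$ exist.

\subsection{The Causally Regularized Objective}
Fix the data $X_k\in\R^{I_k\times J}$, diagonal matrices $S_k\in\R^{R\times R}$, a factor $V\in\R^{J\times R}$, and causal matrices $W,A^{(1)},\dots,A^{(P)}\in\R^{R\times R}$. Let $M_p$ shift rows down by $p$ places, filling with zeros. The task is to minimize $F(U)=\sum_kf_k(U_k)$ over $\bS$, where
\[
f_k(U_k)=c\|X_k-U_kS_kV^\top\|_F^2+\frac1{2I_k}\|\mathcal T_k(U_kS_k)\|_F^2,
\qquad
\mathcal T_k(N)=N(I-W)-\sum_{p=1}^PM_pNA^{(p)}.
\]
We allow any $c>0$, since both $c=1$ and $c=\frac12$ occur in \cite{Chen}. Each $f_k$ is a nonnegative convex quadratic, and $L_k$ denotes the largest eigenvalue of its Hessian.

The model requires $W$ to be acyclic. Then $W$ is nilpotent, so $I-W$ is invertible. The first outer iteration of \cite{Chen} uses $W=I$ and $A^{(p)}=0$ instead. We cover both situations.

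\subsection{The Augmented Lagrangian}
We write $Z$ for the feasible copy, called $\hat U$ in \cite{Chen}. For penalties $\rho_k>0$, let
\[
\cL(U,Z,\mu)=F(U)+\iota_\bS(Z)+\sum_k\Bigl(\operatorname{tr}\bigl(\mu_k^\top(U_k-Z_k)\bigr)+\frac{\rho_k}2\|U_k-Z_k\|_F^2\Bigr),
\]
where $\iota_\bS$ is $0$ on $\bS$ and $+\infty$ elsewhere.

\begin{definition}[Stationary point]
A point $\xi^*$ with $\cL(\xi^*)<\infty$ is stationary if $\cL(\xi)\ge\cL(\xi^*)-o(\|\xi-\xi^*\|)$ as $\xi\to\xi^*$.
\end{definition}

This says that $0$ is a regular subgradient. It implies the condition $0\in\partial\cL(\xi^*)$ used in \cite{Chen}, where $\partial$ is the limiting subdifferential \cite[Definition~8.3]{RW}.

\section{Methodology}

The iteration analyzed in \cite[Section~4.2]{Chen} minimizes $\cL$ over $Z$, minimizes it over $U$, and then adds $\rho_k(U_k-Z_k)$ to $\mu_k$. Both minimizations are exact. To remove the penalties from the notation, put
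\[
\langle U,U'\rangle=\sum_k\rho_k\operatorname{tr}(U_k^\top U'_k),\qquad Y_k=\mu_k/\rho_k.
\]
\textbf{From now on, $\|\cdot\|$, the gradient $\nabla F$ and the constant Hessian $G$ of $F$ refer to this inner product.} Thus $G$ is self-adjoint with eigenvalues in $[0,\theta]$, where $\theta=\max_kL_k/\rho_k$, and
\[
\cL=F(U)+\iota_\bS(Z)+\langle Y,U-Z\rangle+\tfrac12\|U-Z\|^2.
\]
The iteration reads
\begin{align}
&Z^{t+1}\in\argmin_{Z\in\bS}\|U^t+Y^t-Z\|,\label{z}\\
&\nabla F(U^{t+1})+Y^t+U^{t+1}-Z^{t+1}=0,\label{u}\\
&Y^{t+1}=Y^t+U^{t+1}-Z^{t+1}.\label{y}
\end{align}
The starting point is arbitrary, and so is the choice among nearest points in \eqref{z}.

The pseudocode in \cite[Section~3.1]{Chen} moves the causal term to a further copy $\tilde U$ with its own multiplier. That copy is absent from the Lagrangian, the proof and the stated sequence of their theorem. Appendix~\ref{twocopy} shows that the theorem is false if the copy is kept.

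\section{Theoretical Analysis}

We first state two lemmas and then the convergence theorem. All three are proved in Appendix~\ref{proofs}, without using any outside result. Throughout this section $\rho_k>L_k$ for every $k$, so that $\theta<1$.

\subsection{Analysis of the Residuals}
Define
\[
\boxed{E(U,Z)=F(Z)+\tfrac12\bigl\langle U-Z,(I-G)(U-Z)\bigr\rangle}
\qquad\text{and}\qquad E_t=E(U^t,Z^t).
\]
Both terms are nonnegative. The projection minimizes $E$ over $Z\in\bS$. The linear solve leaves the first term unchanged and shrinks the second.

\begin{lemma}[Descent]\label{descent}
For $t\ge1$, we have $Y^t=-\nabla F(U^t)$ and
\[
E_t-E_{t+1}\ge\tfrac{1-\theta}2\|U^t-U^{t+1}\|^2.
\]
Consequently $F(Z^t)\le E_1$, $U^t-U^{t+1}\to0$ and $U^t-Z^t\to0$.
\end{lemma}

\subsection{Analysis of the Limit Points}
The objective bounds $H$ in the directions that it sees in at least one slice. In the remaining directions, the projection only averages vectors of equal length.

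\begin{lemma}[Boundedness]\label{bounded}
The sequence $(U^t,Z^t,Y^t)$ is bounded if any one of the following holds:
\begin{enumerate}
\item[(a)] $I-W$ is invertible, as it is for acyclic $W$, or $V$ has full column rank;
\item[(b)] all $A^{(p)}$ vanish;
\item[(c)] $F$ is coercive on $\bS$.
\end{enumerate}
\end{lemma}

Cases (a) and (b) cover the model and its initialization, with no condition on $X_k$, $S_k$ or $V$. Case (c) is the condition invoked in the proof in \cite{Chen}. We therefore obtain \cite[Theorem~2]{Chen} with an explicit threshold.

\begin{theorem}\label{main}
Let $\rho_k>L_k$ for all $k$. Every limit point of the sequence $(U^t,Z^t,\mu^t)$ generated by \eqref{z}--\eqref{y} is a stationary point of $\cL$. At least one limit point exists in each of the cases (a)--(c), and in particular whenever $W$ is acyclic.
\end{theorem}

\section{Discussion and Conclusion}

We proved the convergence theorem for the PARAFAC2 block from an exact Taylor expansion and an averaging inequality. The two lemmas use little about the projection. They need only that $Z^{t+1}$ is at least as close to $U^t+Y^t$ as $Z^t$ is, and that $H$ is optimal for the current $Q_k$. They therefore remain valid for warm-started Procrustes sweeps that end with an update of $H$. The stationarity step uses the exact projection, as does the proof in \cite{Chen}.

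The theorem concerns one block with the other factors fixed, and we make no claim about the outer alternating loop. Appendix~\ref{examples} gives two further limits on its scope. First, the two-copy splitting can oscillate for every large penalty, which is a practical reason to keep the causal term in the linear solve. Li and Pong \cite[Example~7]{LP} earlier showed that ADMM can diverge when the coupling map is injective but not surjective, as it is in that splitting. Lin et al.\ \cite{Lin} prove convergence of a two-copy splitting under hypotheses that include uniform prox-regularity, which $\bS$ need not have. Second, limit points need not exist when (a)--(c) all fail.

\appendix
\section{Proof}\label{proofs}

\subsection{Proof of Lemma~\ref{descent}}
\begin{proof}
Equations \eqref{u} and \eqref{y} give $Y^t=-\nabla F(U^t)$ for $t\ge1$. Fix $t\ge1$ and put $D=U^t-U^{t+1}$. Then \eqref{y} gives
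\[
U^{t+1}-Z^{t+1}=GD,\qquad U^t-Z^{t+1}=(I+G)D.
\]
Expanding the quadratic $F(Z)$ about $U$ yields
\[
E(U,Z)=F(U)-\tfrac12\|\nabla F(U)\|^2+\tfrac12\|U-\nabla F(U)-Z\|^2,
\]
so \eqref{z} implies $E(U^t,Z^{t+1})\le E_t$. Hence
\[
E_t-E_{t+1}\ge E(U^t,Z^{t+1})-E(U^{t+1},Z^{t+1})
=\tfrac12\bigl\langle D,(I-G)\bigl((I+G)^2-G^2\bigr)D\bigr\rangle
\ge\tfrac{1-\theta}2\|D\|^2,
\]
because $(1-\lambda)(1+2\lambda)\ge1-\theta$ for $\lambda\in[0,\theta]$. Thus $0\le F(Z^t)\le E_t\le E_1$ and $E_t$ converges. It follows that $D\to0$ and $U^{t+1}-Z^{t+1}=GD\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{bounded}}
\begin{proof}
By Lemma~\ref{descent}, it suffices to bound $Z^t$. In case (c), this follows from $F(Z^t)\le E_1$.

In the other cases, $f_k(U_k)=g_k(U_kB_k)$ for a matrix $B_k$ and a quadratic $g_k$ with bounded sublevel sets. In case (b), take $B_k=S_k[\,V^\top,\ I-W\,]$. In case (a), take $B_k=S_k$ and note that $N\mapsto NV^\top$ or $\mathcal T_k$ is injective. Indeed, if $I-W$ is invertible and $n$ is the first nonzero row of $N$, then the same row of $\mathcal T_k(N)$ is $n(I-W)\ne0$.

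Write $Z_k^t=Q_k^tH^t$, so that $\|H^tv\|_2=\|Z_k^tv\|_2$ for all $k$ and $v\in\R^R$. Since $f_k(Z_k^t)\le E_1$, the sequence $H^tv$ is bounded when $v$ is a column of some $B_k$.

It remains to consider $v$ orthogonal to all these columns. Then
\[
Y_k^tv=-\rho_k^{-1}\nabla g_k(U_k^tB_k)B_k^\top v=0\qquad(t\ge1),
\]
so \eqref{y} gives $U_k^tv=Q_k^tH^tv$ for $t\ge2$. In \eqref{z}, the matrix $H^{t+1}$ is optimal for the given $Q_k^{t+1}$, which means
\[
H^{t+1}=\sum_k\omega_k(Q_k^{t+1})^\top(U_k^t+Y_k^t),\qquad \omega_k=\rho_k\Big/\sum_j\rho_j.
\]
Therefore $\|H^{t+1}v\|_2\le\sum_k\omega_k\|Q_k^tH^tv\|_2=\|H^tv\|_2$ for $t\ge2$. The two kinds of vectors span $\R^R$, so $H^t$ and $Z^t$ are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\begin{proof}
Existence follows from Lemma~\ref{bounded}. Let $(U^t,Z^t,Y^t)\to(U^*,Z^*,Y^*)$ along a subsequence. By Lemma~\ref{descent}, $U^*=Z^*\in\bS$, $Y^*=-\nabla F(U^*)$, and $Z^{t+1}\to Z^*$ along the same subsequence. Whenever $Z^*+z\in\bS$, the limit of \eqref{z} gives $\|Y^*\|\le\|Y^*-z\|$, that is,
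\begin{equation}\label{normal}
\langle Y^*,z\rangle\le\tfrac12\|z\|^2.
\end{equation}
Moving from $(U^*,Z^*,Y^*)$ by $(u,z,y)$ makes $\cL$ infinite if $Z^*+z\notin\bS$. Otherwise it changes $\cL$ by exactly
\[
-\langle Y^*,z\rangle+\langle y,u-z\rangle+\tfrac12\langle u,Gu\rangle+\tfrac12\|u-z\|^2
\ \ge\ -\tfrac12\|z\|^2-\|y\|\,\|u-z\|.
\]
The lower bound is of second order, so the limit point is stationary.
\end{proof}

\section{Examples}\label{examples}
These examples only describe the scope of Theorem~\ref{main}; its proof does not use them.

\subsection{Failure of the Two-Copy Splitting}\label{twocopy}
Take $K=2$, $I_k=J=R=1$, $S_k=V=1$, $W=A^{(p)}=0$, $X_1=1/(2c)$ and $X_2=0$. Then $\bS=\{z\in\R^2:|z_1|=|z_2|\}$. Put $e=(1,0)$ and $\rho_1=\rho_2=1/\varepsilon$. Let $u,z,v$ stand for $U,\hat U,\tilde U$, and let $a,b$ be the scaled multipliers, all divided by $\varepsilon$. With $x^t=u^t+a^t$, the two-copy iteration of \cite[Algorithm~1]{Chen} is
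\begin{gather*}
z^{t+1}\in\operatorname{Proj}_\bS(x^t),\qquad (1+\varepsilon)v^{t+1}=u^t+b^t,\qquad
(2+2c\varepsilon)u^{t+1}=e+z^{t+1}+v^{t+1}-a^t-b^t,\\
a^{t+1}=a^t+u^{t+1}-z^{t+1},\qquad b^{t+1}=b^t+u^{t+1}-v^{t+1}.
\end{gather*}
\emph{Starting from zero, no limit point is stationary, for every sufficiently small $\varepsilon>0$.}

The first step gives $u^1=a^1=b^1=e/(2+2c\varepsilon)$. The two projections of $x^1$ are mirror images, so by symmetry we may choose the one on the line through $(1,1)$. For $t\ge1$, consider the auxiliary recursion that replaces the projection by
\[
z^{t+1}=\tfrac12(x^t\cdot\sigma_t)\sigma_t,\qquad \sigma_t=(1,(-1)^{t+1}).
\]
It agrees with the true iteration provided that
\begin{equation}\label{sign}
x_1^t>0\quad\text{and}\quad(-1)^{t+1}x_2^t>0\qquad(t\ge2).
\end{equation}

At $\varepsilon=0$ and for $t\ge1$, the updates give $a^t+b^t=e$ and $b^t=u^t-u^{t-1}$. Hence $x^t=e+u^{t-1}$ and $u^{t+1}=u^t+\frac12(z^{t+1}-u^{t-1})$. By induction, for $j\ge1$,
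\[
u^{2j-1}=\bigl(\tfrac54-\tfrac32\,2^{-j},\ -\tfrac14+\tfrac12\,2^{-j}\bigr),\qquad
u^{2j}=\bigl(\tfrac54-2^{-j},\ \tfrac14\bigr).
\]
Thus $x_1^t\ge1$ for $t\ge1$, $(-1)^{t+1}x_2^t\ge\frac18$ for $t\ge3$, and $|z_2^t-u_2^t|\to1$.

Multiplying the second coordinates at time $t$ by $(-1)^t$ turns the auxiliary recursion into a time-independent affine recursion in $(u,a,b)$, with coefficients smooth in $\varepsilon$. At $\varepsilon=0$, its homogeneous part reduces to
\[
p_{t+1}=p_t+\tfrac14(w_{t-1}-p_{t-1}),\qquad w_{t+1}=-w_t+\tfrac14(p_{t-1}-w_{t-1}),
\]
where $p_t=u_1^t$ and $w_t=(-1)^tu_2^t$. The characteristic polynomial is $\lambda^2(\lambda^2-\frac12)$, so the recursion is a contraction in a suitable norm. For small $\varepsilon$, its trajectory therefore stays within $O(\varepsilon)$ of the one above, uniformly in $t$.

This proves \eqref{sign}, except for the second inequality at $t=2$. At that time, direct substitution gives $z_2^t>0$ and $x_2^t=-c\varepsilon z_2^t/(1+c\varepsilon)<0$, as required. Hence the true iteration satisfies $\liminf_t|z_2^t-u_2^t|>0$. Stationarity in the multiplier requires $U=\hat U$, so no limit point is stationary.

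\subsection{Absence of Limit Points Outside the Model}
Take $K=I_k=R=2$, $J=P=1$, $V=(1,0)$, $X_k=(1,0)^\top$, and $S_k=\operatorname{diag}(1,s_k)$ with $s_1=1$, $s_2=-1$. Let $W=I$ and $A^{(1)}=\bigl(\begin{smallmatrix}1&0\\-1&0\end{smallmatrix}\bigr)$. If slice $k$ has columns $p_k,q_k$, then
\[
f_k=c\|p_k-X_k\|_2^2+\tfrac14r_k^2,\qquad r_k=p_{k1}-s_kq_{k1}.
\]
For small $\delta>0$, the point $p_k=(1,-s_k\delta)^\top$, $q_k=(s_k,1/\delta)^\top$ lies in $\bS$ and has $F=2c\delta^2$. Start there, with $Z^0=U^0$, $Y^0=-\nabla F(U^0)$ and any $\rho_k>L_k$. The proof of Lemma~\ref{descent} then applies from $t=0$. A limit point would thus have $F\le2c\delta^2$, and by \eqref{normal} the derivative of $F$ would vanish there along every smooth curve in $\bS$.

Varying $q_k$ to $q_k+\tau p_k$, or to $(1+\tau)q_k$, in both slices at once gives $\sum_ks_kr_k(p_{k1},q_{k1})=0$. The two vectors $(p_{k1},q_{k1})$ are close to $(1,s_k)$ and hence independent, so $r_1=r_2=0$. Rotating slice $k$ now gives $p_{k2}=0$. Then $p_k^\top q_k=s_kp_{k1}^2$ has opposite signs in the two slices, which is impossible in $\bS$. The sequence therefore has no limit point.

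\end{document}
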